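# Characterization of Matrix Families Satisfying the Reverse Order Law for All Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe constructively all sets of complex $n\times n$ matrices on which the Moore–Penrose pseudoinverse reverses every product. Up to unitary similarity, they are exactly the subsets of finitely many explicit semigroups, built from tensor products and from non-negative integer solutions of an equation $XM=MY$. We identify the maximal semigroups by a finite combinatorial criterion and show that they form $n^{(1+o(1))n}$ unitary similarity classes. We prove that the law for products of at most $2n-1$ factors implies the law for all products, and that this bound is optimal for every $n\ge2$. As a special case, we obtain the structure of arbitrary semigroups of partial isometries in finite dimension. We also classify the maximal semigroups for the $\{1,2,3\}$- and $\{1,2,4\}$-laws, and show that for the $\{1,2\}$-law the length to be tested is of order $n^2$.

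## 1 Introduction

The Moore–Penrose pseudoinverse $A^+$ of a complex matrix $A$ is the only solution $X$ of Penrose's equations [14]

$$1)\ AXA=A,\qquad 2)\ XAX=X,\qquad 3)\ (AX)^*=AX,\qquad 4)\ (XA)^*=XA.$$

A solution of the equations with numbers in a set $\theta$ is called a $\theta$-inverse of $A$.

Ordinary inverses can be taken factor by factor, in reverse order. For pseudoinverses this reverse order law (ROL) may fail, and short products need not reveal the failure. For example, let

$$A=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad B=\frac15\begin{bmatrix}3&4\\4&-3\end{bmatrix}.$$

The law holds for $AA$, $AB$, $BA$ and $BB$, but $(ABA)^+=-\frac53A$ while $A^+B^+A^+=-\frac35A$.

For two factors the criterion is classical.

**Theorem 1.1** (Greville [7]). *The equality $(AB)^+=B^+A^+$ holds if and only if $A^*A$ commutes with $BB^+$ and $BB^*$ commutes with $A^+A$.*

Kędzierski [12] turned this criterion into a construction of all such pairs from singular vectors. He also derived further reverse order laws from the given one, and compared the law with its $\{1,2\}$, $\{1,2,3\}$ and $\{1,2,4\}$ versions. See [11] for a recent geometric account. Criteria for one given product of three or more factors are due to Hartwig [9] and Tian [16]; see also [3].

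We ask for all sets of matrices in which pseudoinverses can always be taken factor by factor. Call $\mathcal S\subset\mathbb C^{n\times n}$ a **ROL family** if

$$(A_1A_2\cdots A_k)^+=A_k^+\cdots A_2^+A_1^+ \tag{1.1}$$

for all $k$ and all $A_1,\dots,A_k\in\mathcal S$, repetitions allowed. Obvious examples are the invertible matrices and the *block monomial* matrices. The latter have at most one non-zero block in each block row and column of a fixed partition, and that block is invertible. There are many other examples, and our main result constructs all of them.

**Theorem 1.2.** *For any $\mathcal S\subset\mathbb C^{n\times n}$ the following conditions are equivalent.*

*i) $\mathcal S$ is a ROL family.*

*ii) Equation (1.1) holds for all products of at most $2n-1$ members of $\mathcal S$.*

*iii) There are unital $\ast$-algebras $\mathcal Q,\mathcal P\subset\mathbb C^{n\times n}$, commuting with each other, such that for every $A\in\mathcal S$ the matrix $A^*A$ commutes with $\mathcal Q$, the matrix $AA^*$ commutes with $\mathcal P$, and*
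$$A\mathcal QA^+\subset\mathcal Q,\qquad A^*\mathcal P(A^*)^+\subset\mathcal P.$$

*iv) There is a unitary identification*
$$\mathbb C^n=\bigoplus_{i,j}\mathbb C^{l_i}\otimes\mathbb C^{M_{ij}}\otimes\mathbb C^{r_j}$$
*under which every member of $\mathcal S$ has the form*
$$A=U\Big(\bigoplus_{i,j}I_{l_i}\otimes G_{ij}\otimes I_{r_j}\Big)V^*$$
*of Definition 4.2. Here the $G_{ij}$ are arbitrary invertible matrices, and $U,V$ are the isometries (4.2) attached to an integer solution of (4.1).*

*For every $n\ge2$, the number $2n-1$ cannot be lowered, even for sets of two real symmetric partial isometries.*

A *ROL semigroup* is a ROL family closed under multiplication.

**Theorem 1.3.** *Up to unitary similarity, $\mathbb C^{n\times n}$ contains finitely many maximal ROL semigroups. They correspond bijectively to the integer data specified in Theorem 7.3, and their number $\mu(n)$ satisfies*
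$$\log\mu(n)=n\log n+O(n\log\log n).$$

The closest earlier results concern partial isometries, that is, the case $A^+=A^*$. A set of partial isometries is a ROL family exactly when all its products are partial isometries.

- Halmos and Wallen [8] found the structure of such sets with one member. An Huef, Raeburn and Tolich [10] treated finitely many star-commuting members.
- Popov and Radjavi [15] described self-adjoint semigroups of partial isometries, and irreducible norm-closed ones containing a non-zero compact operator.
- Bernik, Marcoux, Popov and Radjavi [1] used the initial and final projections to study when such a semigroup extends to a self-adjoint one.
- Gau and Wu [6, Corollary 2.5] showed that for one $n\times n$ matrix it suffices to test $n$ powers.

The first three items allow infinite dimension. Theorem 1.2 is finite-dimensional, but it assumes no self-adjointness, irreducibility or commutativity. To our knowledge, conditions ii) and iv) are new even for partial isometries.

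Two of our tools are borrowed. Conjugation by a partial isometry is a familiar source of algebra endomorphisms, see [13]. Commuting algebras are used to split a space into tensor factors in the work of Bravyi and Vyalyi [2].

The comparison of the four laws made in [12] takes the following form for families. The *test length* is the least $L$ such that, for every $\mathcal S\subset\mathbb C^{n\times n}$, the law for pairs of products with at most $L$ factors in total implies the law for all pairs of products.

| Law | Maximal semigroups | Test length, $n\ge2$ |
|---|---|---|
| $\{1,2,3,4\}$ | given by two commuting $\ast$-algebras (Theorem 7.3) | $2n-1$ |
| $\{1,2,3\}$ or $\{1,2,4\}$ | given by one $\ast$-algebra (Theorem 9.1) | $2n-1$ |
| $\{1,2\}$ | only the irreducible case is treated (Theorem 9.3) | of order $n^2$ (Theorem 9.2) |

## 2 Notation

Matrices are complex. The results apply to real matrices too, but the unitary identification in iv) is then allowed to be complex. We write $\mathcal C(A)$ and $\mathcal N(A)$ for the column space and null space, and

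$$Q_A=AA^+,\qquad P_A=A^+A=Q_{A^*}$$

for the orthogonal projections onto $\mathcal C(A)$ and $\mathcal C(A^*)$. Recall that $(A^*)^+=(A^+)^*$ and $A^+=(A^*A)^+A^*$. Both $(A^*A)^+$ and $P_A$ are polynomials in $A^*A$. An *isometry* is a matrix with orthonormal columns. Zero-dimensional spaces are allowed, and inequalities between vectors are entrywise.

The set of all products of members of $\mathcal S$, including the empty product $I$, is denoted $\langle\mathcal S\rangle$. We put $\mathcal S^*=\{A^*\mid A\in\mathcal S\}$. We call $\mathcal S$ a *$\theta$-ROL family* if $B^+A^+$ is a $\theta$-inverse of $AB$ for all $A,B\in\langle\mathcal S\rangle$. For $\theta=\{1,2,3,4\}$ this is equivalent to (1.1).

Rectangular matrices are covered as well. Given maps between finitely many spaces, extend them by zero to the orthogonal sum of those spaces. If two consecutive factors cannot be composed, both sides of (1.1) vanish. So the extended maps form a ROL family exactly when the law holds along every path of maps. The setting of [12] is a path with two arrows.

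A *$\ast$-algebra* is a subalgebra $\mathcal Q\subset\mathbb C^{n\times n}$ that contains $I$ and is closed under adjoints. Its commutant is $\mathcal Q'$. We use the following standard facts [4, Chapters I and III]. We have $\mathcal Q''=\mathcal Q$ and $\mathcal Q\cong\bigoplus_i\mathbb C^{l_i\times l_i}$ for some $l_i$. Every $\ast$-homomorphism from this direct sum to a matrix algebra, unital or not, has the form

$$(a_i)\longmapsto u\Big(\bigoplus_i a_i\otimes I_{x_i}\Big)u^*, \tag{2.1}$$

where $u$ is an isometry and the multiplicities $x_i\ge0$ are unique.

## 3 Sufficient Condition

The following facts about pairs are known [7, 12]. We include the short proofs.

**Lemma 3.1.** *The matrix $B^+A^+$ is*

*a) a $\{1,2,3\}$-inverse of $AB$ if and only if $A^*A$ commutes with $Q_B$, and in that case $Q_{AB}=AQ_BA^+$;*

*b) a $\{1,2,4\}$-inverse of $AB$ if and only if $BB^*$ commutes with $P_A$;*

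*c) a $\{1,2\}$-inverse of $AB$ if and only if $P_A$ commutes with $Q_B$.*

*Proof.* Put $P=P_A$ and $Q=Q_B$. The first two Penrose equations read $AQPB=AB$ and $B^+PQA^+=B^+A^+$. They hold if $PQ=QP$. Conversely, the first gives $(PQ)^2=PQ$, and an idempotent of norm at most $1$ is Hermitian. This proves c).

If $A^*A$ commutes with $Q$, then so do $P$ and $(A^*A)^+$. Hence c) applies, and
$$T=ABB^+A^+=AQ(A^*A)^+A^*$$
is Hermitian. As an idempotent with column space $\mathcal C(AB)$, it equals $Q_{AB}$.

Conversely, suppose that $T=T^*$ and $TAB=AB$. Then $A^*AB=A^*T^*AB=PQA^*AB$. Every $z\in\mathcal C(A^*AB)$ therefore satisfies $\|z\|=\|PQz\|\le\|Qz\|$, which forces $z\in\mathcal C(B)$. So $\mathcal C(B)$ is invariant under the Hermitian matrix $A^*A$. This proves a), and b) follows by taking adjoints. ∎

**Lemma 3.2.** *Let $\mathcal Q$ be a $\ast$-algebra and let $A^*A\in\mathcal Q'$. Then $\phi_A(a)=AaA^+$ is a $\ast$-homomorphism on $\mathcal Q$, and*
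$$\phi_A(I)=Q_A,\qquad Aa=\phi_A(a)A\quad\text{for }a\in\mathcal Q.$$

*Proof.* Every $a\in\mathcal Q$ commutes with $P_A$. This gives multiplicativity and the last identity. It also commutes with $(A^*A)^+$, so the formula $\phi_A(a)=Aa(A^*A)^+A^*$ gives $\phi_A(a^*)=\phi_A(a)^*$. ∎

For $\ast$-algebras $\mathcal Q,\mathcal P$ define

$$\mathcal L(\mathcal Q)=\{A\mid A^*A\in\mathcal Q',\ A\mathcal QA^+\subset\mathcal Q\},\qquad \mathcal R(\mathcal Q,\mathcal P)=\mathcal L(\mathcal Q)\cap\mathcal L(\mathcal P)^*.$$

**Theorem 3.3.** *The set $\mathcal L(\mathcal Q)$ is a $\{1,2,3\}$-ROL semigroup, and $\mathcal R(\mathcal Q,\mathcal P)$ is a ROL semigroup.*

*Proof.* Let $A,B\in\mathcal L(\mathcal Q)$. The projection $Q_B=\phi_B(I)$ lies in $\mathcal Q$, so it commutes with $A^*A$. Lemma 3.1 gives the $\{1,2,3\}$-law and $Q_{AB}=\phi_A(Q_B)\in\mathcal Q$.

Put $C=AB$ and $\chi=\phi_A\circ\phi_B$. Then $Ca=\chi(a)C$ for $a\in\mathcal Q$. Taking adjoints gives $aC^*=C^*\chi(a)$. Hence
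$$C^*Ca=C^*\chi(a)C=aC^*C,\qquad CaC^+=\chi(a)Q_C\in\mathcal Q,$$
so $C\in\mathcal L(\mathcal Q)$.

It follows that $\mathcal L(\mathcal P)^*$ is a $\{1,2,4\}$-ROL semigroup. The intersection satisfies both laws. ∎

This proves iii) ⇒ i) in Theorem 1.2.

## 4 Parametrization of the Semigroups

A **type** is a triple $\tau=(l,M,r)$, where $l\in\mathbb Z_{>0}^p$, $r\in\mathbb Z_{>0}^q$, and $M\in\mathbb Z_{\ge0}^{p\times q}$ has no zero row or column. Its *size* is $l^TMr$. Two types are *equivalent* if they differ by a permutation of the rows, together with $l$, and of the columns, together with $r$.

For $N\in\mathbb Z_{\ge0}^{p\times q}$ put

$$H(N)=\bigoplus_{i,j}\mathbb C^{l_i}\otimes\mathbb C^{N_{ij}}\otimes\mathbb C^{r_j}.$$

Tuples $a\in\bigoplus_i\mathbb C^{l_i\times l_i}$ and $b\in\bigoplus_j\mathbb C^{r_j\times r_j}$ act on every $H(N)$, as $\bigoplus a_i\otimes I\otimes I$ and $\bigoplus I\otimes I\otimes b_j$. We denote these actions by $a$ and $b$ as well. On $H(M)$ they are faithful, and their images are commuting $\ast$-algebras $\mathcal Q_\tau$ and $\mathcal P_\tau$.

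**Lemma 4.1.** *Every pair $(\mathcal Q,\mathcal P)$ of commuting $\ast$-algebras in $\mathbb C^{n\times n}$ is unitarily similar to $(\mathcal Q_\tau,\mathcal P_\tau)$ for a type $\tau$ of size $n$, unique up to equivalence.*

*Proof.* Let $l$ and $r$ list the block sizes of the two algebras. Apply (2.1) to the unital representation $a\otimes b\mapsto ab$ of $\mathcal Q\otimes\mathcal P$, and let $M_{ij}$ be the multiplicity of the block $(i,j)$. Both algebras act faithfully, so $M$ has no zero row or column. ∎

A pair $X\in\mathbb Z_{\ge0}^{p\times p}$, $Y\in\mathbb Z_{\ge0}^{q\times q}$ is **admissible** if

$$XM=MY,\qquad X^Tl\le l,\qquad Yr\le r. \tag{4.1}$$

There are finitely many admissible pairs. The two inequalities say that there exist isometries

$$u_k:\bigoplus_i\mathbb C^{l_i}\otimes\mathbb C^{X_{ik}}\to\mathbb C^{l_k},\qquad v_h:\bigoplus_j\mathbb C^{Y_{hj}}\otimes\mathbb C^{r_j}\to\mathbb C^{r_h}$$

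for all $k\le p$ and $h\le q$. Identify

$$\mathbb C^{(XM)_{ij}}=\bigoplus_k\mathbb C^{X_{ik}}\otimes\mathbb C^{M_{kj}},\qquad \mathbb C^{(MY)_{ij}}=\bigoplus_h\mathbb C^{M_{ih}}\otimes\mathbb C^{Y_{hj}}.$$

After regrouping the summands, we obtain isometries

$$\begin{aligned}U&=\bigoplus_{k,j}u_k\otimes I_{M_{kj}}\otimes I_{r_j}:H(XM)\to H(M),\\ V&=\bigoplus_{i,h}I_{l_i}\otimes I_{M_{ih}}\otimes v_h:H(MY)\to H(M).\end{aligned} \tag{4.2}$$

Define endomorphisms $\phi$ of $\mathcal Q_\tau$ and $\psi$ of $\mathcal P_\tau$ by

$$\phi(a)_k=u_k\Big(\bigoplus_i a_i\otimes I_{X_{ik}}\Big)u_k^*,\qquad \psi(b)_h=v_h\Big(\bigoplus_j I_{Y_{hj}}\otimes b_j\Big)v_h^*. \tag{4.3}$$

Directly from (4.2),

$$UaU^*=\phi(a),\qquad Ub=bU,\qquad VbV^*=\psi(b),\qquad Va=aV. \tag{4.4}$$

Formulas (4.2)–(4.4) do not use the equation $XM=MY$.

**Definition 4.2.** The set $\mathcal R_\tau$ consists of all matrices

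$$A=UGV^*,\qquad G=\bigoplus_{i,j}I_{l_i}\otimes G_{ij}\otimes I_{r_j}.$$

Here $(X,Y)$ is any admissible pair, the isometries $u_k,v_h$ are arbitrary, and $G_{ij}$ is any invertible matrix of order $(XM)_{ij}$.

**Theorem 4.3.** *For every type $\tau$ we have $\mathcal R_\tau=\mathcal R(\mathcal Q_\tau,\mathcal P_\tau)$.*

*Proof.* Let $A=UGV^*\in\mathcal R_\tau$, so that $A^+=VG^{-1}U^*$. The matrix $G$ commutes with both actions. By (4.4), the matrix $A^*A=VG^*GV^*$ commutes with $\mathcal Q_\tau$, and
$$AaA^+=UaU^*=\phi(a)\in\mathcal Q_\tau.$$
The same argument applies to $A^*=VG^*U^*$ and $\mathcal P_\tau$.

Conversely, let $A\in\mathcal R(\mathcal Q_\tau,\mathcal P_\tau)$. By Lemma 3.2, $\phi=\phi_A$ and $\psi=\phi_{A^*}$ are $\ast$-endomorphisms of $\mathcal Q_\tau$ and $\mathcal P_\tau$, and
$$Aa=\phi(a)A,\qquad bA=A\psi(b).$$
Applying (2.1) to each component puts them in the form (4.3), with $X^Tl\le l$ and $Yr\le r$. Form $U$ and $V$ by (4.2). Then $UU^*=\phi(I)=Q_A$ and $VV^*=\psi(I)=P_A$. Consequently
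$$G=U^*AV:H(MY)\to H(XM)$$
is invertible, and $A=UGV^*$. By (4.4),
$$Ga=U^*AaV=U^*\phi(a)AV=aG,\qquad Gb=U^*A\psi(b)V=U^*bAV=bG.$$

The spaces $\mathbb C^{l_i}\otimes\mathbb C^{r_j}$ are pairwise non-isomorphic irreducible modules over $\mathcal Q_\tau\otimes\mathcal P_\tau$. Their multiplicities in the source and target of $G$ are $(MY)_{ij}$ and $(XM)_{ij}$. Schur's lemma now gives $XM=MY$ and the required form of $G$. ∎

Together with Lemma 4.1, this proves iii) ⇔ iv).

## 5 Necessary Condition

Let $\mathcal Q(\mathcal S)$ be the $\ast$-algebra generated by the projections $Q_B$ with $B\in\langle\mathcal S\rangle$. Let $\mathcal P(\mathcal S)=\mathcal Q(\mathcal S^*)$ be the one generated by the projections $P_B$.

**Theorem 5.1.** *If $\mathcal S$ is a $\{1,2,3\}$-ROL family, then $\mathcal Q(\mathcal S)$ commutes with $\mathcal P(\mathcal S)$, and $\mathcal S\subset\mathcal L(\mathcal Q(\mathcal S))$. If $\mathcal S$ is a ROL family, then $\mathcal S\subset\mathcal R(\mathcal Q(\mathcal S),\mathcal P(\mathcal S))$.*

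*Proof.* Let $A\in\langle\mathcal S\rangle$. By Lemma 3.1, $A^*A$ commutes with every generator $Q_B$ of $\mathcal Q(\mathcal S)$. Hence so does $P_A$, and the two algebras commute.

The homomorphism $\phi_A$ sends each generator $Q_B$, including $Q_I=I$, to the generator $Q_{AB}$. It therefore maps $\mathcal Q(\mathcal S)$ into itself. For the last claim, apply this to $\mathcal S^*$ as well. ∎

This proves i) ⇒ iii).

## 6 An Equivalent Finite Condition

The number $2n-1$ comes from an elementary bound on chains of algebras.

**Lemma 6.1.** *A chain of $\ast$-algebras in $\mathbb C^{n\times n}$ has at most $2n-2$ strict inclusions.*

*Proof.* For $\mathcal E\cong\bigoplus_i\mathbb C^{l_i\times l_i}$ put $\nu(\mathcal E)=\sum_i(2l_i-1)$. Since $\sum_i l_i\le n$, we have $1\le\nu(\mathcal E)\le2n-1$.

Let $\mathcal E\subset\mathcal F$. By (2.1), the blocks of $\mathcal F$ have sizes $\sum_i l_iX_{ik}$, where the multiplicity matrix $X$ has no zero row or column. Thus
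$$\nu(\mathcal F)-\nu(\mathcal E)=\sum_i(2l_i-1)\Big(\sum_kX_{ik}-1\Big)+\sum_k\Big(\sum_iX_{ik}-1\Big)\ge0.$$
Equality forces $X$ to be a permutation matrix, and then $\mathcal E=\mathcal F$. ∎

**Theorem 6.2.** *Let $\mathcal S\subset\mathbb C^{n\times n}$. Suppose that $W^+A^+$ is a $\{1,2,3\}$-inverse of $AW$ whenever $A\in\mathcal S$ and $W$ is a product of at most $2n-2$ members of $\mathcal S$. Then $\mathcal S$ is a $\{1,2,3\}$-ROL family.*

*Proof.* Let $\mathcal Q_t$ be generated by the projections $Q_W$, where $W$ has at most $t$ factors. By Lemma 6.1, $\mathcal Q_t=\mathcal Q_{t+1}$ for some $t\le2n-2$.

For $A\in\mathcal S$, Lemma 3.1 gives $A^*A\in\mathcal Q_t'$. It also gives $\phi_A(Q_W)=Q_{AW}\in\mathcal Q_{t+1}=\mathcal Q_t$ for every generator $Q_W$ of $\mathcal Q_t$. Hence $\mathcal S\subset\mathcal L(\mathcal Q_t)$, and Theorem 3.3 applies. ∎

Under condition ii), both $\mathcal S$ and $\mathcal S^*$ satisfy this hypothesis. So ii) ⇒ i), and the converse is trivial. The next theorem completes the proof of Theorem 1.2.

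**Theorem 6.3.** *For every $n\ge2$ there are real symmetric $n\times n$ partial isometries $A,B$ such that (1.1) holds for all their products with at most $2n-2$ factors, but $\{A,B\}$ is not even a $\{1,2,3\}$-ROL family.*

*Proof.* Let $S_0=I-e_1e_1^*$. For $1\le i\le n-2$, let $S_i$ exchange the coordinates $i$ and $i+1$. Let
$$S_{n-1}=I_{n-2}\oplus\frac15\begin{bmatrix}3&4\\4&-3\end{bmatrix},\qquad A=\prod_{i\text{ even}}S_i,\qquad B=\prod_{i\text{ odd}}S_i.$$
The factors within each product act on disjoint sets of coordinates. So $A$ and $B$ are symmetric, with $A^2=S_0$ and $B^2=I$.

Define a chain $\mathcal E_0\subset\dots\subset\mathcal E_{2n-2}$ as follows.

- For $t\le n-1$, the algebra $\mathcal E_t$ consists of the diagonal matrices whose last $n-t$ diagonal entries are equal.
- For $t\ge n-1$, it consists of the matrices $D\oplus T$, with $D$ diagonal of order $2n-2-t$ and $T$ arbitrary.

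Fix $t\le2n-3$ and put $c=\min(t,2n-2-t)$. The definitions give
$$S_i\mathcal E_tS_i\subset\mathcal E_t\quad(i\ne c),\qquad S_c\mathcal E_tS_c\subset\mathcal E_{t+1}.$$
Let $C\in\{A,B\}$. Its factors commute, so we may apply $S_c$ last if it occurs. Hence $C\mathcal E_tC^*\subset\mathcal E_{t+1}$. Also $C^*C$ commutes with $\mathcal E_{2n-3}$, and thus with $\mathcal E_t$. Therefore $CeC^*$ is a projection in $\mathcal E_{t+1}$ for every projection $e\in\mathcal E_t$.

By induction, if $W$ has $t\le2n-2$ factors, then $WW^*$ is a projection in $\mathcal E_t$. So $W^+=W^*$, which is (1.1).

Now suppose that $\mathcal S=\{A,B\}$ is a $\{1,2,3\}$-ROL family. Since $\mathcal S=\mathcal S^*$, Theorem 5.1 shows that $\mathcal Q(\mathcal S)$ is commutative and invariant under $a\mapsto CaC^*$ for $C\in\mathcal S$. It contains $I-Q_A=e_1e_1^*$. For $i\ge1$, the member of $\mathcal S$ with the factor $S_i$ sends $e_i$ to $S_ie_i$. So $\mathcal Q(\mathcal S)$ contains, in turn, the projections onto
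$$e_1,\ e_2,\ \dots,\ e_{n-1},\ \tfrac15(3e_{n-1}+4e_n).$$
The last two do not commute, a contradiction. ∎

## 7 Maximal Semigroups

The transpose of a type $\tau$ is $(r,M^T,l)$. Its admissible pairs are the pairs $(Y^T,X^T)$, and its semigroup is $\mathcal R_\tau^*$ with the tensor factors reversed.

Call $\tau$ **reduced** if both it and its transpose satisfy the following conditions.

- (R1) If $l_k>1$, some admissible pair has $0<(X^Tl)_k<l_k$.
- (R2) If $k\ne k'$ and $l_k=l_{k'}=1$, some admissible pair has $(X^Tl)_k\ne(X^Tl)_{k'}$.

**Lemma 7.1.** *A type $\tau$ is reduced if and only if $\mathcal Q(\mathcal R_\tau)=\mathcal Q_\tau$ and $\mathcal P(\mathcal R_\tau)=\mathcal P_\tau$.*

*Proof.* For $A\in\mathcal R_\tau$ we have $Q_A\in\mathcal Q_\tau$, and its $k$-th component $u_ku_k^*$ has rank $(X^Tl)_k$. So (R1) and (R2) are necessary for these projections to generate $\mathcal Q_\tau$.

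Assume (R1) and (R2), and let $l_k>1$. Take a pair as in (R1) and vary $u_k$ alone. The differences of the resulting projections include $xx^*-yy^*$, placed in block $k$, for all orthonormal $x,y\in\mathbb C^{l_k}$. These matrices span the traceless matrices, which generate the block. Thus $\mathcal Q(\mathcal R_\tau)$ contains all blocks of size greater than one. It contains $I$ and separates the remaining blocks by (R2), so it equals $\mathcal Q_\tau$.

The statement for $\mathcal P_\tau$ follows by transposition. ∎

A **splitting** of $\tau$ partitions the non-zero positions in each row of $M$ into *row classes*, and those in each column into *column classes*. It is *proper* if some row or column has more than one class.

A splitting defines a type $\sigma$, with a row for each row class and a column for each column class. The entry is $M_{ij}$ if the two classes share the position $(i,j)$, and zero if they are disjoint. The numbers $l_i$ and $r_j$ are inherited. The types $\sigma$ and $\tau$ have the same underlying space.

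Write $(i,h)\sim(i,h')$ if these are non-zero positions in the same row class. Then $\mathcal Q_\sigma$ consists of the matrices $\bigoplus a_{ij}\otimes I\otimes I$ with $a_{ij}$ constant on row classes.

Call the splitting **compatible** if, for every admissible pair of $\tau$ and all indices,

$$X_{ik}M_{ih}M_{ih'}Y_{hj}Y_{h'j'}>0\ \text{ and }\ (k,j)\sim(k,j')\quad\Longrightarrow\quad(i,h)\sim(i,h'), \tag{7.1}$$

and the same holds for the transposed splitting.

**Lemma 7.2.** *A splitting $\sigma$ of $\tau$ is compatible if and only if $\mathcal R_\tau\subset\mathcal R_\sigma$.*

*Proof.* It suffices to show that (7.1) is equivalent to $\mathcal R_\tau\subset\mathcal L(\mathcal Q_\sigma)$. The algebra $\mathcal Q_\sigma$ is generated by $\mathcal Q_\tau$ and the projections $z_K$ onto the sums of the summands indexed by a row class $K$. By Lemma 3.2, a matrix $A\in\mathcal R_\tau$ lies in $\mathcal L(\mathcal Q_\sigma)$ exactly when every $z_K$ commutes with $A^*A$ and satisfies $Az_KA^+\in\mathcal Q_\sigma$.

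Fix an admissible pair, put $N=XM=MY$, and let $K$ lie in row $i$. Let $\pi_j$ be the projection of
$$\mathbb C^{N_{ij}}=\bigoplus_h\mathbb C^{M_{ih}}\otimes\mathbb C^{Y_{hj}}$$
onto the terms with $(i,h)\in K$. Then $z_KV=Vz$, where $z$ acts as $I\otimes\pi_j\otimes I$ on the summand $(i,j)$ of $H(N)$ and as zero outside row $i$.

Hence $z_K$ commutes with $A^*A=VG^*GV^*$ for every $G$ if and only if each $\pi_j$ is $0$ or $I$. Required for all $K$, this is the case $j=j'$ of (7.1), because $N_{ij}>0$ exactly when $X_{ik}M_{kj}>0$ for some $k$.

Assume this condition. Then $Az_KA^+=UzU^*$. Let $f_k$ be the projection onto $u_k(\mathbb C^{l_i}\otimes\mathbb C^{X_{ik}})$. On the summand $(k,j)$ of $H(M)$, the matrix $UzU^*$ acts as $f_k\otimes I\otimes I$ if $\pi_j\ne0$, and as zero otherwise.

So it lies in $\mathcal Q_\sigma$ if and only if, whenever $X_{ik}>0$ and $(k,j)\sim(k,j')$, the projections $\pi_j$ and $\pi_{j'}$ are both zero or both non-zero. Required for all $K$, this is (7.1). ∎

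**Theorem 7.3.** *Every ROL family lies in a maximal ROL semigroup. The map $\tau\mapsto\mathcal R_\tau$ induces a bijection between*

- *reduced types of size $n$ with no proper splitting that is both compatible and reduced, up to equivalence, and*
- *maximal ROL semigroups in $\mathbb C^{n\times n}$, up to unitary similarity.*

*Proof.* The first claim follows from Zorn's lemma.

Let $\mathcal S$ be maximal. By Theorem 5.1 and Lemma 4.1, we may assume that $(\mathcal Q(\mathcal S),\mathcal P(\mathcal S))=(\mathcal Q_\tau,\mathcal P_\tau)$. Then $\mathcal S\subset\mathcal R_\tau$, so $\mathcal S=\mathcal R_\tau$ and $\tau$ is reduced. By Lemmas 7.1 and 4.1, a reduced type is determined up to equivalence by the unitary similarity class of its semigroup.

It remains to decide when a reduced $\tau$ gives a maximal semigroup. If $\sigma$ is a proper, compatible and reduced splitting, then $\mathcal R_\tau\subsetneq\mathcal R_\sigma$ by Lemmas 7.1 and 7.2.

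Suppose there is no such splitting, and let $\mathcal T\supset\mathcal R_\tau$ be a ROL semigroup. The algebra $\mathcal Q(\mathcal T)$ contains $\mathcal Q_\tau$ and commutes with $\mathcal P(\mathcal T)\supset\mathcal P_\tau$. The admissible pair $(I,I)$ shows that $\mathcal T$ contains every invertible $G=\bigoplus I\otimes G_{ij}\otimes I$ on $H(M)$. So $\mathcal Q(\mathcal T)$ also commutes with all these $G^*G$. It follows that
$$\mathcal Q_\tau\subset\mathcal Q(\mathcal T)\subset\bigoplus_{M_{ij}>0}\mathbb C^{l_i\times l_i}\otimes I\otimes I\ \cong\ \bigoplus_i\mathbb C^{l_i\times l_i}\otimes\mathcal F_i,$$
where $\mathcal F_i$ is the algebra of functions on the non-zero positions of row $i$.

Multiplying by the matrix units of $\mathcal Q_\tau$ shows that $\mathcal Q(\mathcal T)=\bigoplus_i\mathbb C^{l_i\times l_i}\otimes\mathcal D_i$ for unital subalgebras $\mathcal D_i\subset\mathcal F_i$. Each $\mathcal D_i$ consists of the functions constant on the classes of a partition. The same reasoning applies to $\mathcal P(\mathcal T)$.

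Thus $(\mathcal Q(\mathcal T),\mathcal P(\mathcal T))=(\mathcal Q_\sigma,\mathcal P_\sigma)$ for a splitting $\sigma$, and $\mathcal R_\tau\subset\mathcal T\subset\mathcal R_\sigma$. By Lemmas 7.1 and 7.2, $\sigma$ is reduced and compatible. It is therefore not proper, and $\mathcal T=\mathcal R_\tau$. ∎

Every type occurs as a part of one giving a maximal semigroup, so the generality of Definition 4.2 is needed.

**Lemma 7.4.** *Let $(l,M,r)$ be any type. Let $s,s'$ be integers, each at least twice every entry of $Mr$ and of $M^Tl$. Then the type*
$$\hat l=(l,1,s'),\qquad \hat M=M\oplus I_2,\qquad \hat r=(r,s,1)$$
*gives a maximal ROL semigroup.*

*Proof.* Let $x,y$ be $0$–$1$ vectors with $x^T\hat M\hat r\le s$ and $\hat l^T\hat My\le s'$. Substitution in (4.1) shows that the pairs
$$\big(e_{p+1}x^T,\ e_{q+1}x^T\hat M\big),\qquad \big(\hat My\,e_{p+2}^T,\ y\,e_{q+2}^T\big)$$
are admissible. The first has $X^T\hat l=x$, and the second has $Y\hat r=y$. All coordinate vectors are allowed as $x$ and $y$, so the type is reduced.

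Let $(i,h)$ and $(i,h')$ be distinct non-zero positions of $M$. Take the second pair with $y=e_h+e_{h'}$. Condition (7.1), with $k=p+2$ and $j=j'=q+2$, forces $(i,h)\sim(i,h')$. So a compatible splitting splits no row, and by symmetry no column. ∎

*Proof of Theorem 1.3.* In a type of size $n$, each of $l$, $r$, the row sums of $M$ and the column sums of $M$ is a sequence of positive integers with sum at most $n$. There are fewer than $2^n$ such sequences. A matrix with given row and column sums is obtained by matching the units of the row sums with those of the column sums, so there are at most $n!$ of them. Hence $\mu(n)\le16^n\,n!$.

For large $n$ put $d=\lfloor\log n\rfloor$ and $p=\lfloor n/d\rfloor-4$. Let $M$ be a sum of $d$ permutation matrices of order $p$, and let all $l_i$ and $r_j$ equal $1$. Lemma 7.4, with $s=2d$ and $s'=n-pd-2d\ge2d$, gives a maximal ROL semigroup in $\mathbb C^{n\times n}$.

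Each $M$ arises from at most $(d!)^p$ tuples of permutations, because its $i$-th row determines the multiset of their values at $i$. The two added blocks are recognized by $s,s'>1$, so an equivalence class of the resulting types comes from at most $(p!)^2$ matrices $M$. Therefore
$$\log\mu(n)\ge(d-2)\log p!-p\log d!=n\log n-O(n\log\log n).\qquad∎$$

## 8 Miscellaneous

We give two examples and three consequences of the normal form.

**Example 8.1.** Let $l=(1,2)$, $M=I_2$ and $r=(1,1)$. The admissible pairs have $X=Y$, where $X$ is either a diagonal $0$–$1$ matrix or $e_1e_2^T$. The semigroup $\mathcal R_\tau\subset\mathbb C^{3\times3}$ consists of the matrices

$$\begin{bmatrix}\alpha&0\\0&\beta W\end{bmatrix},\qquad\begin{bmatrix}0&0\\x&0\end{bmatrix},\qquad \alpha,\beta\in\mathbb C,\quad W\in U(2),\quad x\in\mathbb C^2.$$

It is maximal by Theorem 7.3. Its column spaces meet at every angle, so it is not block monomial in any orthonormal basis.

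**Example 8.2.** Let $l=(1,2,4)$, $M=I_3$ and $r=(4,2,1)$, so that
$$H(M)=\mathbb C^4\oplus(\mathbb C^2\otimes\mathbb C^2)\oplus\mathbb C^4.$$
For all $T\in\mathbb C^{2\times2}$ and $W\in U(4)$, the semigroup contains the map $(T\otimes I)W$ from the first summand to the second, and the map $W(I\otimes T)$ from the second to the third. Incoming maps act on one tensor factor of the middle space, and outgoing maps act on the other.

**Corollary 8.3.** *A subset of $\mathbb C^{n\times n}$ generates a semigroup of partial isometries if and only if, after one unitary similarity, all its members have the form of Definition 4.2 for one type, with unitary $G_{ij}$. Equivalently, all its products with at most $2n-1$ factors are partial isometries. There are finitely many maximal semigroups of $n\times n$ partial isometries up to unitary similarity.*

*Proof.* The matrix $UGV^*$ is a partial isometry exactly when $G$ is unitary. For partial isometries $A_i$, equation (1.1) says that their product is a partial isometry. The equivalences now follow from Theorem 1.2. In particular, a maximal semigroup of partial isometries is unitarily similar to the set of all partial isometries in some $\mathcal R_\tau$. ∎

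For pairs, it is observed in [12, Section 7] that the singular values can be changed without destroying the law. Families have the following version of this property.

**Corollary 8.4.** *A ROL family $\mathcal S$ remains a ROL family after adjoining all matrices $U_Af(\Sigma_A)V_A^*$, where $U_A\Sigma_AV_A^*$ is a compact SVD of some $A\in\mathcal S$ and $f:(0,\infty)\to\mathbb C\setminus\{0\}$ is arbitrary. In particular, the polar factors $U_AV_A^*$ generate a semigroup of partial isometries.*

*Proof.* The new matrix equals $A\,g(A^*A)$, where $g(t^2)=f(t)/t$ and $g(0)=0$. In Definition 4.2, this replaces $G_{ij}$ by the invertible matrix $G_{ij}\,g(G_{ij}^*G_{ij})$. ∎

The next statement extends the matrix case of the Halmos–Wallen theorem, and uses their decomposition of the space.

**Corollary 8.5.** *A square matrix satisfies $(A^k)^+=(A^+)^k$ for all $k$ if and only if it is unitarily similar to a direct sum of invertible matrices and block shifts. Here a block shift has invertible blocks on the first block subdiagonal and zeros elsewhere, and may consist of a single zero block.*

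*Proof.* Such a sum is block monomial, so it satisfies the law.

Conversely, let $A$ have order $n$. For $i,j\ge0$ put $E_i=Q_{A^i}-Q_{A^{i+1}}$ and $F_j=P_{A^j}-P_{A^{j+1}}$, and let $E_\infty=Q_{A^n}$ and $F_\infty=P_{A^n}$. By Theorem 5.1 these projections commute, so $\mathbb C^n$ is the orthogonal sum of the spaces $H_{ij}=\mathcal C(E_iF_j)$. Lemma 3.2 gives $AE_i=E_{i+1}A$ and $F_jA=AF_{j+1}$, where $\infty+1=\infty$.

Thus $A$ maps $H_{i,j+1}$ into $H_{i+1,j}$. These maps are bijective, since $\mathcal N(A)=\mathcal C(F_0)$ and $\mathcal C(A)=\mathcal C(E_0)^\perp$. The spaces with exactly one infinite index lie in infinite chains of equal dimension, so they vanish. The space $H_{\infty\infty}$ carries an invertible matrix, and each finite value of $i+j$ gives a block shift. ∎

## 9 Weaker Laws and Principal Angles

For the $\{1,2,3\}$-law, the list of maximal semigroups has a closed form. The $\{1,2,4\}$-law is its adjoint.

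**Theorem 9.1.** *Up to unitary similarity, the maximal $\{1,2,3\}$-ROL semigroups in $\mathbb C^{n\times n}$ are exactly the semigroups $\mathcal L(\mathcal Q)$ with*
$$\mathcal Q=\bigoplus_i\mathbb C^{l_i\times l_i}\otimes I_{m_i},\qquad\sum_i l_im_i=n,$$
*where the largest $m_i$ is attained at some index with $l_i=1$. Different multisets of pairs $(l_i,m_i)$ give semigroups that are not unitarily similar.*

*Proof.* Suppose that $l_1=1$ and $m_1=\max_i m_i$. For any $k$ and any unit vector $x\in\mathbb C^{l_k}$, there is a partial isometry with column space $x\otimes\mathbb C^{m_k}$ and row space inside the first summand. It lies in $\mathcal L(\mathcal Q)$. Hence $\mathcal Q(\mathcal L(\mathcal Q))=\mathcal Q$, which proves the last claim.

Let $\mathcal T\supset\mathcal L(\mathcal Q)$ be a $\{1,2,3\}$-ROL semigroup. It contains all invertible elements of $\mathcal Q'$. So $\mathcal Q(\mathcal T)$ commutes with the positive definite elements of $\mathcal Q'$, and $\mathcal Q\subset\mathcal Q(\mathcal T)\subset\mathcal Q''=\mathcal Q$. Theorem 5.1 gives $\mathcal T=\mathcal L(\mathcal Q)$.

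Conversely, a maximal semigroup $\mathcal S$ equals $\mathcal L(\mathcal Q)$ with $\mathcal Q=\mathcal Q(\mathcal S)$. Among the indices with the largest $m_k$, choose one with the smallest $l_k$, and suppose that $l_k>1$. For some $A\in\mathcal S$, the $k$-th component of $Q_A=\phi_A(I)$ is neither $0$ nor $I$. By (2.1), the $k$-th component of $\phi_A$ is then non-zero on some block $i$ with $l_i<l_k$. A minimal projection $e$ of block $i$ satisfies
$$m_k\le\operatorname{rank}(AeA^+)\le\operatorname{rank}e=m_i.$$
This contradicts the choice of $k$. ∎

The $\{1,2\}$-law says that the principal angles between $\mathcal C(A^*)$ and $\mathcal C(B)$ lie in $\{0,\pi/2\}$, see [12] and Lemma 3.1 c). Here longer products must be tested.

**Theorem 9.2.** *a) A set $\mathcal S\subset\mathbb C^{n\times n}$ is a $\{1,2\}$-ROL family if $P_A$ commutes with $Q_B$ for all products $A,B$ with fewer than $n^2$ factors each.*

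*b) If $d\ge1$ and $n\ge4d+2$, there is a set of four $n\times n$ matrices which is not a $\{1,2\}$-ROL family, although $P_A$ commutes with $Q_B$ for every product $A$ and every product $B$ with at most $d(d+1)$ factors.*

*Proof.* a) Assume $n\ge2$. Let $\mathcal A_t$ be the space of matrices leaving $\mathcal C(W)$ invariant for all products $W$ with at most $t$ factors. These spaces decrease and contain $I$, so $\mathcal A_t=\mathcal A_{t+1}$ for some $t<n^2$. For $T\in\mathcal A_{t+1}$, $A\in\mathcal S$ and such $W$,
$$A^+TA\,\mathcal C(W)\subset A^+A\,\mathcal C(W)\subset\mathcal C(W).$$
Thus $A^+TA\in\mathcal A_t$. Since $T$ preserves $\mathcal C(A)$, we have $TA=A(A^+TA)$. Hence $\mathcal A_tA\subset A\mathcal A_t$, and by induction $\mathcal A_t$ preserves the column space of every product.

So a Hermitian matrix that commutes with $Q_W$ for all products $W$ with fewer than $n^2$ factors commutes with every $Q_W$. Apply this to $P_A$, where $A$ has fewer than $n^2$ factors. Then apply the same statement for $\mathcal S^*$ to an arbitrary $Q_B$.

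b) Let $K$ have an orthonormal basis $e_i$ ($i$ modulo $d$), $f_j$ ($j$ modulo $d+1$). Let $Z$ increase all indices by one, and let $F=I+f_0e_0^*$. For $t\in\mathbb Z$ put
$$T_t=\operatorname{span}\big(e_t,\ f_j\mid j\not\equiv t\bmod(d+1)\big).$$
Let $J:\mathbb C^{d+1}\to K$ have image $T_1$, and let $R:K\to\mathbb C^d$ take the $e$-coordinates. Extend $Z,F,J,R$ by zero to $\mathbb C^{d+1}\oplus K\oplus\mathbb C^d$, and then to $\mathbb C^n$.

The non-zero non-empty products have the forms $W$, $RW$, $WJ$ and $RWJ$, where $W$ is a word in $Z,F$. Every such $W$ is invertible on $K$ and preserves $\operatorname{span}(f_j)$. So $RW$ has row space $\operatorname{span}(e_i)$. Commutation can fail only between this row space and a column space $WT_1$, since all other pairs are nested or orthogonal.

We have $ZT_t=T_{t+1}$, and $FT_t=T_t$ unless $d(d+1)$ divides $t$. So $WT_1$ is a coordinate subspace whenever $W$ has fewer than $d(d+1)$ factors, and commutation holds. However, $FZ^{d(d+1)-1}T_1=FT_0$ contains $e_0+f_0$ but not $e_0$. It is not invariant under the projection onto $\operatorname{span}(e_i)$. ∎

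For irreducible sets the four laws coincide. The proof uses products of minimal rank, as Popov and Radjavi [15] did for partial isometries.

**Theorem 9.3.** *A $\{1,2\}$-ROL family $\mathcal S\subset\mathbb C^{n\times n}$ with no non-trivial common invariant subspace is block monomial in some orthonormal basis, with blocks of equal size. In particular, it is a ROL family.*

*Proof.* Let $\rho$ be the least non-zero rank in $\langle\mathcal S\rangle$, and let $\mathcal J$ be the set of products of rank $\rho$. For $A,B\in\mathcal J$, the matrix $P_AQ_B$ is an orthogonal projection of rank $\operatorname{rank}AB\in\{0,\rho\}$. So $\mathcal C(A^*)$ and $\mathcal C(B)$ are orthogonal or equal.

The sum of the column spaces of members of $\mathcal J$ is $\mathcal S$-invariant, and the sum of their row spaces is $\mathcal S^*$-invariant. Both sums are therefore $\mathbb C^n$. Hence each of these column spaces equals one of the row spaces, and the distinct column spaces $H_1,\dots,H_c$ form an orthogonal decomposition.

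By minimality of $\rho$, a matrix $T\in\mathcal S$ either annihilates $H_i$ or maps it bijectively onto some $H_k$. Since $P_T$ commutes with the projections onto the $H_i$, the space $\mathcal N(T)$ is the sum of the annihilated $H_i$. The remaining $H_i$ thus have distinct images. So $T\in\mathcal R_\tau$ for the type with $M=\rho I_c$ and all $l_i=r_j=1$. ∎

## 10 Algorithm

Condition ii) involves exponentially many products, but few of them are needed. For a finite set $\mathcal S$, start with the list $\mathcal W=\{I\}$ and repeat the following steps.

1. If $A^*A$ and $Q_W$ do not commute for some $A\in\mathcal S$ and $W\in\mathcal W$, reject.
2. Compute the algebra $\mathcal Q$ generated by the $Q_W$ with $W\in\mathcal W$.
3. If $Q_{AW}\notin\mathcal Q$ for some $A\in\mathcal S$ and $W\in\mathcal W$, append one such $AW$ to the list. Otherwise accept.

Rejection exhibits a failure of the $\{1,2,3\}$-law, by Lemma 3.1. Acceptance gives $\mathcal S\subset\mathcal L(\mathcal Q)$, by Lemma 3.2. By Lemma 6.1, at most $2n-2$ products are appended.

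Running the procedure on $\mathcal S$ and on $\mathcal S^*$ therefore decides whether $\mathcal S$ is a ROL family. Each step is standard linear algebra [5], so in exact arithmetic the number of operations is polynomial in $n$ and $|\mathcal S|$.

## References

[1] J. Bernik, L. W. Marcoux, A. I. Popov, H. Radjavi, *On selfadjoint extensions of semigroups of partial isometries*, Trans. Amer. Math. Soc. 368 (2016); arXiv:1411.5670.

[2] S. Bravyi, M. Vyalyi, *Commutative version of the local Hamiltonian problem and common eigenspace problem*, Quantum Inf. Comput. 5 (2005), 187–215.

[3] D. S. Cvetković-Ilić, C. Hofstadler, J. Hossein Poor, J. Milošević, C. G. Raab, G. Regensburger, *Algebraic proof methods for identities of matrices and operators: improvements of Hartwig's triple reverse order law*, arXiv:2008.04864.

[4] K. R. Davidson, *C\*-Algebras by Example*, Amer. Math. Soc., 1996.

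[5] G. H. Golub, C. F. Van Loan, *Matrix Computations*, 4th ed., Johns Hopkins University Press, 2013.

[6] H.-L. Gau, P. Y. Wu, *Structures and numerical ranges of power partial isometries*, arXiv:1310.4952.

[7] T. N. E. Greville, *Note on the generalized inverse of a matrix product*, SIAM Rev. 8 (1966), 518–521.

[8] P. R. Halmos, L. J. Wallen, *Powers of partial isometries*, J. Math. Mech. 19 (1970), 657–663.

[9] R. E. Hartwig, *The reverse order law revisited*, Linear Algebra Appl. 76 (1986), 241–246.

[10] A. an Huef, I. Raeburn, I. Tolich, *Structure theorems for star-commuting power partial isometries*, arXiv:1703.03506.

[11] M. P. Karpowicz, G. Strang, *Generalized inverses of matrix products: from fundamental subspaces to randomized decompositions*, arXiv:2602.00386.

[12] O. Kędzierski, *Characterization of matrices satisfying the reverse order law for the Moore–Penrose pseudoinverse*, arXiv:2404.02843.

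[13] A. Lebedev, A. Odzijewicz, *On the structure of C\*-algebras generated by the components of polar decompositions*, arXiv:math/0208200.

[14] R. Penrose, *A generalized inverse for matrices*, Proc. Cambridge Philos. Soc. 51 (1955), 406–413.

[15] A. I. Popov, H. Radjavi, *Semigroups of partial isometries*, Semigroup Forum 87 (2013); arXiv:1306.1973.

[16] Y. Tian, *Reverse order laws for the generalized inverses of multiple matrix products*, Linear Algebra Appl. 211 (1994), 85–100.
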